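\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Os}{O^*}
\newcommand{\old}{\mathrm{old}}
\newcommand{\new}{\mathrm{new}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{Alternating Minimization with Two Batches:\\ A Sharp Threshold for Matrix Sensing at Every Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating minimization fits a low-rank matrix $UV^\top$ to data by solving least-squares problems for $U$ and $V$ in turn. Beyond rank one, its guarantees have relied on a careful initialization, on stages, or on new data in every iteration. They also call for many more measurements than convex relaxation does.

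We show that, for Gaussian measurements, one division of the data removes these requirements. One batch is used for every update of $V$, and the other for every update of $U$. From a random start, this algorithm recovers an $m\times n$ matrix of rank $k$ from $\rho k(m+n)$ measurements if $\rho>2$, and it stalls if $1<\rho<2$. The threshold does not depend on the singular values, holds for ranks up to a small power of the dimension, and lies below the threshold of trace-norm minimization. Relative error $\epsilon$ is reached in $O(k\log n+\log(1/\epsilon))$ iterations at any condition number, even if the start is exactly orthogonal to the target.
\end{abstract}

\section{Introduction}
A matrix $M\in\R^{m\times n}$ of rank $k$ has about $k(m+n)$ free parameters. The most direct way to estimate them from linear measurements is to write the estimate as $UV^\top$ and to fit the two factors in turn by least squares. This method has no step size and never forms an $m\times n$ iterate. In experiments it often succeeds with fewer measurements than trace-norm minimization \cite{HH09}.

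Jain, Netrapalli and Sanghavi \cite{JNS13} gave recovery guarantees for it by treating each update as a step of the power method with an error term. They kept that term small in three ways.\\
{\em (a) Initialization:} The iteration starts from a spectral estimate. A start nearly orthogonal to the target is excluded, as it would be for the power method.\\
{\em (b) Extra measurements:} The restricted isometry (RIP) constant has to be $O(1/(k\kappa^2))$, where $\kappa$ is the condition number of $M$. This takes on the order of $\kappa^4k^3n$ Gaussian measurements. A stagewise algorithm avoids $\kappa$, but uses $k$ singular value decompositions and an RIP constant $O(1/k^2)$.\\
{\em (c) Resampling:} For matrix completion, $T$ iterations use $2T+1$ separate batches of data.

This leaves a basic question. How much data does alternating minimization need, and does the answer depend on the condition number or on a good start?

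We answer it for Gaussian matrix sensing, for the scheme in (c) with {\bf two batches in total}, one for each factor. The answer is a {\bf sharp threshold at $2k(m+n)$ measurements}, the same for every spectrum, with no initialization step. For square matrices this is $4kn$, while trace-norm minimization needs about $6kn$.

Near this threshold the error term is as large as the signal, so we cannot treat it as a small perturbation. We determine its structure instead. Although each batch is reused throughout the run, the error acts like new Gaussian noise on the part of the iterate that has not yet aligned with $M$. This noise keeps restarting the power method for the singular vectors that are still missing, however small their singular values are.

\medskip\noindent
{\bf Notations:} We assume $m\le n$. We write $|v|$ for the Euclidean norm, $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, and $A^+$ for the pseudo-inverse. The order $\preceq$ is the positive semidefinite order, and eigenvalues are listed in decreasing order. A standard Gaussian matrix has independent $N(0,1)$ entries. We write $M=U^*\Sigma V^{*\top}$, where $U^*,V^*$ have $k$ orthonormal columns and $\Sigma=\diag(\sigma_1\ge\dots\ge\sigma_k\ge0)$, with $\sigma_1>0$. The columns of $U_\perp,V_\perp$ complete $U^*,V^*$ to orthonormal bases.

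\section{Our Results}\label{sec:results}
Fix a matrix $M$ of rank at most $k$. We observe
\[
b_i=\langle A_i,M\rangle+\gamma e_i ,
\]
where the $A_i\in\R^{m\times n}$ and $e_i\in\R$ are independent and standard Gaussian, and $\gamma\ge0$ is the noise level. The measurements are divided in proportion to the number of unknowns in each factor. For an oversampling ratio $\rho>1$, the first batch $(\cA_1,b^{(1)})$ has $\lceil\rho nk\rceil$ measurements and the second batch $(\cA_2,b^{(2)})$ has $\lceil\rho mk\rceil$.

\begin{algorithm}[h]
\caption{{\bf AltMinSplit:} Alternating minimization with two batches}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $(\cA_1,b^{(1)})$, $(\cA_2,b^{(2)})$, and $U^0\in\R^{m\times k}$ with orthonormal columns
\FOR{$t=0,\dots,T-1$}
\STATE $V^{t+1}\leftarrow\argmin_{V\in\R^{n\times k}}|\cA_1(U^tV^\top)-b^{(1)}|^2$
\STATE $U^{t+1}\leftarrow\argmin_{U\in\R^{m\times k}}|\cA_2(U(V^{t+1})^\top)-b^{(2)}|^2$
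\ENDFOR
\STATE Return $X^T=U^T(V^T)^\top$
\end{algorithmic}
\end{algorithm}

\begin{definition}
A start $U^0$ is {\em uninformed} if it is independent of the measurements and $\|U^{*\top}U^0\|\le m^{-1/4}$.
\end{definition}

In the parameter range below, a uniformly random $U^0$ is uninformed with probability at least $1-n^{-10}$, since its overlap with $U^*$ is $O(\sqrt{(k+\log n)/m})$. Every fixed $U^0$ orthogonal to $U^*$ is also uninformed. In all three theorems, $c>0$ is an absolute constant.

\begin{theorem}\label{thm:main}
For every $\rho>2$ and $\eta>0$ there is a constant $C$ such that the following holds. Let $M$ have rank at most $k$, let $U^0$ be uninformed, and let $Ck\log n\le T\le m^c$. Then, with probability at least $1-n^{-10}$, the output of Algorithm~\ref{alg} satisfies
\[
\|X^T-M\|_F^2\ \le\ e^{-T/C}\,\|M\|_F^2+\Big(\frac{2}{\rho-2}+\eta\Big)\gamma^2 .
\]
\end{theorem}

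Without noise, relative error $\epsilon$ therefore takes $O(k\log n+\log(1/\epsilon))$ iterations, as long as this number is at most $m^c$. Neither the number of measurements nor the number of iterations involves the singular values of $M$. The theorem allows $\sigma_k=0$, so $k$ need only be an upper bound on the rank.

The theorem cannot be deduced from RIP. If $\cA_1$ is an exact isometry, $\gamma=0$ and $U^0\perp U^*$, then $V^1=0$. Recovery from such a start is driven by the fluctuations of the measurements.

Unless the condition number is nearly exponential in a power of $m$, the limit on $T$ can be dropped.

\begin{theorem}\label{thm:exact}
For every $\rho>2$ and $\eta>0$ there is a constant $C$ such that the following holds. Let $\gamma=0$, let $U^0$ be uninformed, and let $\kappa=\sigma_1/\sigma_k$ satisfy $C(k\log n+\log^2n+\log\kappa)\le m^c$. Then, with probability at least $1-2n^{-10}$, we have $X^t\to M$ and
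\[
\limsup_{t\to\infty}\|X^t-M\|_F^{1/t}\le\frac1{\rho-1}+\eta .
\]
\end{theorem}

The constant $2$ is the true threshold of the algorithm.

\begin{theorem}\label{thm:lower}
For every $1<\rho<2$ there is a constant $C$ such that the following holds. Let $U^0$ be uninformed and $Ck\log n\le T\le m^c$. Then, with probability at least $1-n^{-10}$,
\[
\|X^t-M\|_F^2\ge k\sigma_k^2\qquad\text{for all }1\le t\le T .
\]
\end{theorem}

If the $k$ singular values are equal, this says that none of these iterates is closer to $M$ than the zero matrix is.

\section{Related Work}
{\bf Alternating Minimization:} The view of the method as a perturbed power iteration, and its analysis through divided samples, are taken from \cite{JNS13}. Hardt \cite{Har14} and Hardt and Wootters \cite{HW14} improved the dependence on $k$ and $\kappa$ for matrix completion, using new samples in each iteration and modified updates. Sun and Luo \cite{SL16} discuss the drawbacks of resampling.

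The closest results on random starts concern rank one. Lee and St\"oger \cite{LS23} prove convergence with a single batch of $O(n\log^4n)$ Gaussian measurements. Chandrasekher, Lou and Pananjady \cite{CLP22} derive a sharp deterministic recursion for rank-one sensing matrices, with a new batch at every step. Our Lemma~\ref{lem:rec} is a recursion of that kind for rank $k$ and reused data. Our results do not contain those of \cite{LS23}, since we use two batches.

\medskip\noindent
{\bf Other Methods for Matrix Sensing:} Trace-norm minimization \cite{RFP10} and singular value projection \cite{JMD10} need $O(kn)$ Gaussian measurements at every condition number; both work with $m\times n$ matrices. The phase transition of the trace norm is known \cite{ALMT14,DGM13}. As the rank fraction $k/m$ tends to zero, it is asymptotic to $2k(m+n+\sqrt{mn})$ \cite{DG14}. Message passing has been observed to need fewer measurements than the trace norm \cite{RG18}.

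For gradient descent \cite{SZ24}, scaled gradient descent \cite{LH26} and Riemannian Gauss--Newton \cite{WCXY26}, recent analyses use a spectral start and $O(\kappa^2kn)$ measurements. Landscape results \cite{GJZ17} hold with $O(kn)$ measurements, but give iteration bounds polynomial in $\kappa$.

\medskip\noindent
{\bf Techniques:} We reveal Gaussian data along adaptively chosen directions, as in \cite{Bol14,BM11}. For linear spectral methods, the benefit of independent noise in left and right multiplications was shown by Chen, Cheng and Fan \cite{CCF21} and by Bordenave, Coste and Nadakuditi \cite{BCN23}; the latter also split their data in two. The Hermite argument in Appendix~\ref{app:update} is the one behind Gebelein's inequality \cite{Geb41}.

\section{Matrix Sensing with Two Batches}\label{sec:analysis}
The products computed by Algorithm~\ref{alg} depend only on the column span of the fixed factor, so we may orthonormalize after each update. We number the half-steps consecutively: $W_0,W_1,W_2,\dots$ are orthonormal bases for $U^0,V^1,U^1,\dots$. Let $\widehat W_{t+1}$ be the least-squares solution when the fixed factor is $W_t$, and take $W_{t+1}=\widehat W_{t+1}(\widehat W_{t+1}^\top\widehat W_{t+1})^{-1/2}$. Put $(W_t^*,n_t)=(U^*,m)$ for even $t$, and $(W_t^*,n_t)=(V^*,n)$ for odd $t$. Define
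\begin{gather*}
\lambda=\frac1{\rho-1},\qquad a_t=W_t^{*\top}W_t,\qquad H_t=a_ta_t^\top,\\
r_t^2=\tr\big(\Sigma(I-H_t)\Sigma\big),\qquad s_t^2=\frac\lambda k\,(r_t^2+\gamma^2),\qquad \Theta_t=\Sigma/s_t .
\end{gather*}
For even $t$ we have $r_t=\|(I-W_tW_t^\top)M\|_F$, and for odd $t$ the same holds with $M^\top$. The number $s_t$ will turn out to be the size of the error term in the next update. Note that $\rho>2$ means $\lambda<1$.

Throughout, $Ck\log n\le T\le m^c$. We write $\Os(x)$ for a quantity of norm at most $C_1T^{C_2}x$, where $C_2$ is absolute and $C_1$ depends only on the fixed parameters, such as $\rho$ and $\eta$. Powers of $k$ and $\log n$ are thus $\Os(1)$. We take $c$ small enough, and then $C$ large enough, that each of the finitely many $\Os(m^{-1/4})$ terms below is as small as required.

The main step is to show that $s_t$ decays.

\begin{theorem}\label{thm:decay}
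Let $\rho>2$, fix $\lambda_1\in(\lambda,1)$, and let $U^0$ be uninformed. If $C=C(\rho,\lambda_1)$ is large enough, then with probability at least $1-n^{-10}$ the following hold at $t=2T-1$:
\begin{align*}
ks_t^2&\le\big(1+\Os(m^{-1/2})\big)\Big(\frac{\lambda\gamma^2}{1-\lambda_1}+\lambda_1^{T/30}\|M\|_F^2\Big),\\
\|X^T-M\|_F^2&=r_t^2+\big(1+\Os(m^{-1/2})\big)ks_t^2 .
\end{align*}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $r_t^2=ks_t^2/\lambda-\gamma^2$, Theorem~\ref{thm:decay} gives
\[
\|X^T-M\|_F^2\le\Big(\frac{1+\lambda}{1-\lambda_1}-1+\Os(m^{-1/2})\Big)\gamma^2+2\rho\,\lambda_1^{T/30}\|M\|_F^2 .
\]
We have $\frac{1+\lambda}{1-\lambda}-1=\frac2{\rho-2}$. Choose $\lambda_1$ close enough to $\lambda$, and then $C$ large enough.
\end{proof}

The proof of Theorem~\ref{thm:decay} rests on the following description of an update. In it, $P_t$ projects onto a subspace spanned by $W_t^*$ and the directions used by the earlier iterates $W_{t-2},W_{t-4},\dots$. We call $P_tW_t$ the {\em old part} of $W_t$.

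\begin{lemma}\label{lem:update}
Let $\rho>1$ and let $U^0$ be any start independent of the measurements. There are a filtration $(\cF_t)$ to which $(W_t)$ is adapted, orthogonal projectors $P_t$ with $P_tW_t^*=W_t^*$ and $P_0=U^*U^{*\top}$, and standard Gaussian $k\times k$ matrices $G_t$, with the following properties. The matrix $G_t$ is $\cF_{t+1}$-measurable and independent of $\cF_t$. With probability at least $1-n^{-13}$, for every $t<2T$ with $s_t>0$,
\begin{equation}\label{eq:update}
\frac{\widehat W_{t+1}}{s_t}=W_{t+1}^*y_t+F_t,\qquad
y_t=\underbrace{\Theta_ta_t}_{\text{power method}}+\underbrace{n_{t+1}^{-1/2}G_t}_{\text{new noise}}+\underbrace{\Xi_t}_{\text{memory}},
\end{equation}
where $W_{t+1}^{*\top}F_t=0$ and, for some $\nu=\Os(m^{-1/2})$ and all $v\in\R^k$:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] $\|F_t^\top F_t-I\|\le\nu$ and $\|G_t\|\le\nu\sqrt m$;
\item[(b)] $|P_{t+1}F_tv|\le|P_tW_tv|+\nu|v|$;
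\item[(c)] $|\Xi_tv|\le\nu\,(|P_tW_tv|+\nu|v|)$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:update}. It is the only place where the two batches are used. We call the event in the lemma the {\em good event}. On it, $\|y_t-\Theta_ta_t\|\le3\nu$, which gives a closed recursion for $H_t$.

\begin{lemma}\label{lem:rec}
On the good event, for every $t<2T$ with $s_t>0$,
\begin{equation}\label{eq:rec}
(1-8\nu)(I+\Theta_tH_t\Theta_t)^{-1}\preceq I-H_{t+1}\preceq(1+8\nu)(I+\Theta_tH_t\Theta_t)^{-1}.
\end{equation}
The estimate formed from $W_t$ and $\widehat W_{t+1}$ has squared Frobenius error within $2\nu ks_t^2$ of $r_t^2+ks_t^2$.
\end{lemma}

This lemma and the remaining lemmas of the section are proved in Appendix~\ref{app:rankk}. For an uninformed start, \eqref{eq:rec} shows inductively that $s_t>0$, and (a) shows that every iterate has full column rank.

\subsection{Rank-$1$ Case}
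We first describe the mechanism informally for $k=1$ and $\gamma=0$. Nothing in this subsection is used later.

Let $\varrho_t=H_t/(1-H_t)$ be the squared cotangent of the angle between $W_t$ and $W_t^*$. Then \eqref{eq:rec} reads $1+\varrho_{t+1}\approx1+\varrho_t/\lambda$. The alignment grows if $\lambda<1$ and decays if $\lambda>1$, which explains the threshold.

The recursion is not informative when $\varrho_t$ is of order $\nu$ or less, as it is at a random start. There we use the finer statement \eqref{eq:update}. By (b), the old part of the iterate stays small while the alignment is small. By (c), the memory term is then negligible compared with the new noise. Hence
\[
a_{t+1}\approx\lambda^{-1/2}a_t+n_{t+1}^{-1/2}G_t .
\]
This is an unstable linear recursion driven by independent noise. It leaves the neighborhood of zero in $O(\log n)$ steps, even if $a_0=0$.

\subsection{Rank-$k$ Case}
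For general $k$, the alignment with the $i$-th singular vector can grow only once $s_t<\sigma_i$. Singular vectors may therefore be found at very different times, and the iterate must still have new directions available when the last one becomes visible. We first show that $s_t$ is almost decreasing, and that the iterate does not align with a singular vector before its time. Let
\[
\tau_t=\min_{u\le t}s_u,\qquad D_t=\diag\big(\min(1,\tau_t^2/\sigma_i^2)\big),\qquad D_{-1}=I,\qquad J_t=\{i:\sigma_i\ge\tau_t\},
\]
where the entry of $D_t$ is $1$ if $\sigma_i=0$. The sets $J_t$ increase with $t$. Let $x_t$ consist of the rows of $a_t$ in $J_t$, let $\bar x_t$ consist of the other rows, and let $\Lambda_t$ be the $J_t\times J_t$ block of $\Theta_t$.

\begin{lemma}\label{lem:mono}
Let $U^0$ be uninformed. There is $\delta=\Os(m^{-1/2})$ such that, on the good event, $I-H_t\succeq(1-\delta)D_{t-1}$ for all $t\le2T$. If $\rho>2$, then also
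\begin{equation}\label{eq:inv}
s_t^2\le(1+\delta)\tau_t^2,\qquad\|\bar x_t\|^2\le\delta,\qquad x_tx_t^\top+\Lambda_t^{-2}\preceq(1+\delta)I .
\end{equation}
\end{lemma}

It follows that a direction of the iterate can be old only if it is aligned with $M$. The memory term is therefore small on all other directions.

\begin{lemma}\label{lem:memory}
Let $\rho>2$ and let $U^0$ be uninformed. On the good event, for all $t<2T$ and $v\in\R^k$,
\[
|\Xi_tv|\le\Os(m^{-1/4})\big(|x_tv|+m^{-1/2}|v|\big).
\]
\end{lemma}

We measure alignment by a regularized volume. Put $\ell(y)=\log\det(I+y^\top y)$. The next lemma says that Gaussian noise can only slightly decrease $\ell$ on average, and increases it if $y$ is close to losing rank.

\begin{lemma}\label{lem:gauss}
There are absolute constants $c_0,\vartheta_0\in(0,1)$ with the following property. Let $y\in\R^{j\times k}$ with $1\le j\le k$, let $G$ be standard Gaussian of the same shape, and let $0<\vartheta\le\vartheta_0$. Then
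\[
\log\E\exp\Big(-\frac{\ell(y+\vartheta G)-\ell(y)}2\Big)\le
\begin{cases}-\vartheta^2/20&\text{if the $j$-th singular value of $y$ is at most }c_0,\\ \vartheta^2&\text{in all cases.}\end{cases}
\]
\end{lemma}

Define $\zeta>0$ by $\lambda/(1-2\zeta)=\lambda_1$. Fix $\vartheta\in(0,\vartheta_0]$ with $\vartheta^2\le c_0^2\zeta/9$, and set
\[
\omega=\frac1{\vartheta\sqrt m},\qquad \vartheta_t=\vartheta\sqrt{m/n_{t+1}},\qquad \Phi_t=\ell(x_t/\omega),\qquad
\Gamma_t=\ell\Big(\frac{\Lambda_tx_t}\omega+\vartheta_tG_{t,J}\Big)-\ell\Big(\frac{\Lambda_tx_t}\omega\Big),
\]
where $G_{t,J}$ consists of the rows of $G_t$ in $J_t$. Note that $0\le\Phi_t\le k\log(m+1)$. We sort the half-steps into three types, each determined by $\cF_t$:
\begin{itemize}\setlength{\itemsep}{0pt}
\item {\em Type I:} the $|J_t|$-th singular value of $\Lambda_tx_t$ is at most $c_0\omega$.
\item {\em Type II:} the step is not of type I, and $x_tx_t^\top+\Lambda_t^{-2}$ has an eigenvalue at most $1-\zeta$.
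\item {\em Type III:} all other steps, including those with $J_t=\emptyset$.
\end{itemize}
In type I the noise raises $\Phi_t$. In type II the power method raises it. In type III the error contracts.

\begin{lemma}\label{lem:gain}
Let $\rho>2$ and let $U^0$ be uninformed. On the good event, for all $t<2T$,
\begin{equation}\label{eq:gain}
\Phi_{t+1}-\Phi_t\ge\Gamma_t+\tfrac13c_0^2\zeta\cdot\mathbf 1\{t\text{ is of type II}\}-\Os(m^{-1/4}).
\end{equation}
If $t$ is of type III, then $k\tau_{t+1}^2\le\lambda_1k\tau_t^2+\lambda\gamma^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
All sums run over $0\le t\le2T-2$. Set $\Gamma_t=0$ if $s_t=0$, and let $p_t=\log\E[e^{-\Gamma_t/2}\mid\cF_t]$. The random variable $\exp(-\sum_t(\Gamma_t/2+p_t))$ has mean one. By Markov's inequality, with probability at least $1-n^{-11}$,
\begin{equation}\label{eq:markov}
\sum_t\Gamma_t\ge-2\sum_tp_t-22\log n .
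\end{equation}
Assume \eqref{eq:markov} and the good event. By Lemma~\ref{lem:gauss} and the choice of $\vartheta$, the quantity $-2p_t+\frac13c_0^2\zeta\,\mathbf 1\{\text{type II}\}$ is at least $\vartheta_t^2/10$ in type I, at least $\vartheta^2$ in type II, and at least $-2\vartheta^2$ in type III. We have $\vartheta_t=\vartheta$ for the $T-1$ odd values of $t$. Let $T_3$ be the number of steps of type III. Summing \eqref{eq:gain} gives
\[
k\log(m+1)\ \ge\ \frac{\vartheta^2}{10}(T-1-T_3)-2\vartheta^2T_3-22\log n-1 .
\]
Since $T\ge Ck\log n$, this forces $T_3\ge T/30$.

Now consider the positive part of $k\tau_t^2-\lambda\gamma^2/(1-\lambda_1)$. It is at most $\|M\|_F^2$ at $t=0$ and never increases. By Lemma~\ref{lem:gain}, each step of type III multiplies it by at most $\lambda_1$. Together with $s_t^2\le(1+\delta)\tau_t^2$, this proves the first claim. The second is in Lemma~\ref{lem:rec}.
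\end{proof}

\section{Sharpness and Exact Recovery}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Here $\lambda>1$. Work on the good event, and suppose that $s_u\ge\sigma_k$ for all $u<t$; this is vacuous for $t=0$. By Lemma~\ref{lem:mono},
\[
r_t^2\ge(1-\delta)\tr(\Sigma^2D_{t-1})\ge(1-\delta)k\sigma_k^2 .
\]
Hence $s_t^2\ge\lambda(1-\delta)\sigma_k^2\ge\sigma_k^2$, and both bounds hold for all $t\le 2T$ by induction. By Lemma~\ref{lem:rec}, the squared error is at least $(2-\delta-2\nu)k\sigma_k^2\ge k\sigma_k^2$.
\end{proof}

For Theorem~\ref{thm:exact}, we show that $U^*$ attracts a small neighborhood, and use Theorem~\ref{thm:main} to enter it.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We may assume $\lambda+\eta<1$. In this proof $C'$ denotes constants depending on $\rho$ and $\eta$. Parametrize the subspaces near $U^*$ as the spans of $U(Z)=U^*+U_\perp Z\Sigma^{-1}$, and those near $V^*$ in the same way. With $S=Z\Sigma^{-1}$, the residual of such a subspace satisfies $r^2=\tr(Z^\top(I+SS^\top)^{-1}Z)$. Thus $r/\|Z\|_F\to1$ as $Z\to0$. Also, every subspace with $r\le\sigma_k/2$ has this form, with $\|Z\|_F\le2r$.

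{\bf Linearization.} By Lemma~\ref{lem:standard}, with probability at least $1-n^{-13}$ both $\cA_1$ and $\cA_2$ have norm at most $n^2$, and the maps $V\mapsto\cA_1(U^*V^\top)$ and $U\mapsto\cA_2(UV^{*\top})$ have all singular values at least $1$. Write $\cA_Z$ for $V\mapsto\cA_1(U(Z)V^\top)$. Since $M=U(Z)\Sigma V^{*\top}-U_\perp ZV^{*\top}$, the update from $U(Z)$ is
\[
V^*\Sigma-\cA_Z^+\cA_1(U_\perp ZV^{*\top})=:V^*(\Sigma+B_1)+V_\perp B_2 .
\]
Its span has coordinate $B_2(I+\Sigma^{-1}B_1)^{-1}$. The same calculation applies to the update of $U$. So, for $\|Z\|_F\le\sigma_kn^{-C'}$, one iteration maps $Z$ to $\cL Z+O(n^{C'}\|Z\|_F^2/\sigma_k)$, where $\cL$ is linear and $\|\cL\|\le n^{C'}$. Consequently, for $\|Z\|_F\le\sigma_kn^{-C'p}$, $p$ iterations map $Z$ to
\begin{equation}\label{eq:lin}
\cL^pZ+O\big(n^{C'p}\|Z\|_F^2/\sigma_k\big).
\end{equation}

{\bf Powers of $\cL$.} By \eqref{eq:rec}, $r_{t+1}^2\le(1+8\nu)\lambda\|H_t^{-1}\|r_t^2$ for $t<2T$ on the good event of any fixed start. Apply this to the starts $U(Z/i)$, $i=1,2,\dots$, where $Z$ has one entry equal to $1$ and the others $0$. By Fatou's lemma, with probability at least $1-n^{-13}$ the good event holds for infinitely many $i$. Letting $i\to\infty$ along these gives $\|\cL^pZ\|_F\le((1+8\nu)\lambda)^p$ for $p\le T$. There are at most $n^2$ such matrices $Z$. Hence, with probability at least $1-n^{-11}$,
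\[
\|\cL^p\|\le n\big((1+8\nu)\lambda\big)^p\le\tfrac12(\lambda+\eta)^p\qquad\text{for }p=\lceil C'\log n\rceil .
\]
By \eqref{eq:lin}, on the ball $\|Z\|_F\le\sigma_ke^{-C'\log^2n}$ every $p$ iterations multiply $\|Z\|_F$ by at most $(\lambda+\eta)^p$.

The residual of $U^T$ is at most $\|X^T-M\|_F$, and $\|M\|_F\le\sqrt k\kappa\sigma_k$. So Theorem~\ref{thm:main}, with $T$ a large multiple of $k\log n+\log^2n+\log\kappa$, places $U^T$ in this ball. From then on $\|X^{t+1}-M\|_F$ is at most $n^{C'}$ times the norm of the coordinate of $U^t$, and the theorem follows.
\end{proof}

\section{Summary and Discussion}
With one batch of Gaussian measurements for each factor, alternating minimization has a sharp threshold at $2k(m+n)$ measurements. We close with three remarks.
\begin{itemize}
\item {\bf Initialization and condition number:} Both difficulties come from singular vectors with which the iterate has almost no overlap. The least-squares error supplies such an overlap at each step, and its size follows the current residual. It thereby does the work of the spectral step and of the stages in \cite{JNS13}.
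\item {\bf Resampling:} By Lemma~\ref{lem:ls}, the recursion \eqref{eq:rec} is the one that would hold with a new batch at every step. At this level of description, two batches behave like $2T$ batches.
\item {\bf Limits of the analysis:} We prove nothing about the algorithm that uses a single batch for both factors, or about matrix completion. The proof needs both the independence of the batches and their rotation invariance. The guarantee is for a fixed $M$. We have not optimized the exponent $c$, and the term $k\log n$ is probably too large when $M$ is well conditioned.
\end{itemize}

\appendix
\section{Preliminaries}
\begin{lemma}[See \cite{DS01}]\label{lem:standard}
Let $u>0$. An $L$-Lipschitz function of a standard Gaussian vector is within $uL$ of its mean with probability at least $1-2e^{-u^2/2}$. With at least the same probability, all singular values of a standard Gaussian $d\times q$ matrix, $d\ge q$, are within $\sqrt q+u$ of $\sqrt d$.
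\end{lemma}

\begin{lemma}\label{lem:ls}
Let $X\in\R^{d\times q}$ and $\xi\in\R^d$ be independent and standard Gaussian, with $d\ge q+2$. Then $X^+\xi$ has the law of $g/\chi$, where $g\in\R^q$ is standard Gaussian and $\chi^2$ is an independent chi-square variable with $d-q+1$ degrees of freedom. In particular, $\E\|X^+\|_F^2=q/(d-q-1)$.
\end{lemma}
\begin{proof}
The law of $X^+\xi$ is rotation invariant, and its squared norm has the law of $g^\top(X^\top X)^{-1}g$. By rotation invariance this has the law of $|g|^2((X^\top X)^{-1})_{11}$. The last factor is the inverse squared distance from the first column of $X$ to the span of the others.
\end{proof}

\begin{lemma}\label{lem:trunc}
Let $\sigma_0>0$ and $h(x)=x/\max(x^2,\sigma_0^2)$. For a singular value decomposition $X=\sum_ix_iu_iv_i^\top$, put $\varphi(X)=\sum_ih(x_i)v_iu_i^\top$. Then $\|\varphi(X)-\varphi(X')\|_F\le\sigma_0^{-2}\|X-X'\|_F$.
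\end{lemma}
\begin{proof}
The function $h$ is odd and $\sigma_0^{-2}$-Lipschitz. For symmetric $A,A'$ with eigenpairs $(\alpha_i,u_i)$ and $(\alpha_j',u_j')$,
\[
\|h(A)-h(A')\|_F^2=\sum_{i,j}(h(\alpha_i)-h(\alpha_j'))^2\langle u_i,u_j'\rangle^2\le\sigma_0^{-4}\|A-A'\|_F^2 .
\]
Apply this to the symmetric dilations of $X$ and $X'$.
\end{proof}

\section{The Update: Proof of Lemma~\ref{lem:update}}\label{app:update}
To define the process on all outcomes, use the minimum-norm least-squares solution, and complete its column span to dimension $k$ if needed. On the good event these conventions play no role while $s_t>0$. Below, ``with high probability'' means with probability at least $1-n^{-20}$. We use a bounded number of such events for each $t$.

\subsection{Revealing the Measurements}
We construct $P_t$ together with matrices $E_t\in\R^{n_t\times k}$. Let $P_t$ project onto the span of $W_t^*,E_{t-2},E_{t-4},\dots$, with negative indices omitted. Given $W_t$, choose $E_t$ with orthonormal columns, orthogonal to the range of $P_t$, whose span contains that of $(I-P_t)W_t$. There is room for this because $k(T+2)\le m$.

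Let $\cF_0$ be generated by $U^0$, all the $e_i$, the matrices $A_i^\top U^*$ of the first batch, and the matrices $A_iV^*$ of the second. This determines all the $b_i$. To obtain $\cF_{t+1}$ from $\cF_t$, reveal $A_i^\top E_t$ for the first batch if $t$ is even, and $A_iE_t$ for the second batch if $t$ is odd. This determines $\widehat W_{t+1}$.

The matrices of each batch are only ever multiplied from one side, and each $E_t$ is $\cF_t$-measurable and orthogonal to the earlier multipliers of that batch. By rotation invariance and induction, the block revealed at step $t$ is standard Gaussian and independent of $\cF_t$.

From now on fix an even $t$; the odd case is the same after transposing and exchanging $m$ and $n$. Put
\[
d=\lceil\rho nk\rceil,\qquad q=(n-k)k,\qquad d'=d-q=\frac{nk}\lambda\big(1+\Os(1/n)\big).
\]
Let $\mathbf E=[U^*,E_0,E_2,\dots,E_t]$, which has $p=\Os(1)$ columns, and write
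\[
A_i^\top\mathbf E=V^*S_i+V_\perp Q_i,\qquad S_i\in\R^{k\times p},\quad Q_i\in\R^{(n-k)\times p}.
\]
All the $S_i,Q_i,e_i$ are independent and standard Gaussian. Let $\bS$ be the $d\times(kp+1)$ matrix with rows $(\vc S_i,e_i)$. The subscript ``new'' refers to the last $k$ of the $p$ coordinates. The subscript ``old'' refers to the others and to $e_i$.

With $\bar r^2=r_t^2+\gamma^2$, write
\[
W_t=\mathbf Ew,\qquad(I-W_tW_t^\top)M=\bar r\,\mathbf EZ^\top V^{*\top},\qquad z=(\vc Z,\gamma/\bar r).
\]
The pair $(w,z)$ is $\cF_t$-measurable, satisfies $|w_\old v|=|P_tW_tv|$, and belongs to the set
\[
\mathcal P=\{(w,z):\ w^\top w=I,\ |z|=1,\ Zw=0\}.
\]
(If $\bar r=0$, take any $z$ with $(w,z)\in\mathcal P$.) For each $(w,z)\in\mathcal P$, let $Y\in\R^{d\times k^2}$ have rows $\vc(S_iw)$, let $X\in\R^{d\times q}$ have rows $\vc(Q_iw)$, and let $\xi=\bS z$. Let $B_\parallel\in\R^{k\times k}$ and $B_\perp\in\R^{(n-k)\times k}$ minimize $|Y\vc B_\parallel+X\vc B_\perp-\xi|$. For the actual pair $(w,z)$, the update is $\widehat W_{t+1}=V^*\Sigma a_t+\bar r(V^*B_\parallel+V_\perp B_\perp)$. Thus
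\begin{equation}\label{eq:yF}
y_t=\Theta_ta_t+\sqrt{k/\lambda}\,B_\parallel,\qquad F_t=\sqrt{k/\lambda}\,V_\perp B_\perp .
\end{equation}
Let $\Pi$ project onto the orthogonal complement of the range of $X$. When $[Y,X]$ has full column rank,
\begin{equation}\label{eq:blocks}
\vc B_\parallel=(Y^\top\Pi Y)^{-1}Y^\top\Pi\xi,\qquad\vc B_\perp=X^+(\xi-Y\vc B_\parallel).
\end{equation}

\subsection{Uniform Estimates}
The set $\mathcal P$ has dimension $\Os(1)$ and does not depend on $\Sigma$, so we can afford estimates that hold on all of it. Take $\sigma_0=\frac12(1-\rho^{-1/2})\sqrt d$ in Lemma~\ref{lem:trunc}. Define $f\in\R^{(n-k)\times k}$ by $\vc f=\varphi(X)\xi$. Let $\bar f$ be the expectation of $f$ over $Q_\new$ alone.

\begin{lemma}\label{lem:uniform}
With high probability, the following hold for all $(w,z)\in\mathcal P$ and all unit vectors $v\in\R^k$:
\begin{itemize}\setlength{\itemsep}{0pt}
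\item[(U1)] the singular values of $[Y,X]$ lie in $[\sigma_0,3\sqrt d]$;
\item[(U2)] $\bS^\top\bS=dI+\Os(\sqrt d)$ and $\bS^\top\Pi\bS=d'I+\Os(\sqrt d)$;
\item[(U3)] $(k/\lambda)B_\perp^\top B_\perp=I+\Os(n^{-1/2})$;
\item[(U4)] $\sqrt{k/\lambda}\,|\bar fv|\le|w_\old v|+\Os(n^{-1/2})$.
\end{itemize}
\end{lemma}
\begin{proof}
Take an $n^{-C'}$-net in the set of triples $(w,z,v)$, with $C'$ a large constant. It has $\exp(\Os(1))$ points, so a union bound over it requires only $u=\Os(1)$ in Lemma~\ref{lem:standard}.

Fix a point of the net. Since $Zw=0$, the arrays $Y,X,\xi$ are independent and standard Gaussian. Lemma~\ref{lem:standard} gives (U1), with room to spare. It also gives (U2), since $\Pi$ has rank $d'$ and is independent of $\bS$. By Lemma~\ref{lem:ls}, $B_\perp$ is distributed as a standard Gaussian matrix divided by a chi variable with $d-nk+1$ degrees of freedom. This gives (U3).

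For (U4), condition on $\bS$, with $|\xi|^2=d+\Os(\sqrt d)$. We claim that
\begin{equation}\label{eq:hermite}
\E[\bar f^\top\bar f]\preceq\beta\,w_\old^\top w_\old,\qquad\text{where }\beta=\frac{|\xi|^2}d\cdot\frac q{k(d-q-1)}=\frac\lambda k\big(1+\Os(n^{-1/2})\big).
\end{equation}
Replacing $w$ by $w\Omega$, for an orthogonal $\Omega$, replaces $f$ by $f\Omega$. So we may assume $w_\old^\top w_\old=\diag(o_1^2,\dots,o_k^2)$. Write $X=[X_1,\dots,X_k]$ in blocks corresponding to the columns of $w$. Then $X_l=o_lX_l'+(1-o_l^2)^{1/2}X_l''$, where the $X_l'$ and $X_l''$ that occur are independent standard Gaussian matrices, determined by $Q_\old$ and $Q_\new$ respectively.

The column $f_l$ is odd in $X_l$ and even in every other block. The columns of $\bar f$ have the same parities in the $X_l'$, so $\E[\bar f^\top\bar f]$ is diagonal. Expand $f_l$ in products of Hermite polynomials. Averaging over $Q_\new$ turns a term of degree $d_j$ in each block $X_j$ into the same polynomial in $X'$, multiplied by $\prod_jo_j^{d_j}$. Every term has $d_l\ge1$ by oddness. Hence $\E|\bar f_l|^2\le o_l^2\,\E|f_l|^2$. Finally, by symmetry among the blocks, left rotation invariance and Lemma~\ref{lem:ls},
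\[
\E|f_l|^2=\frac{|\xi|^2}{kd}\,\E\|\varphi(X)\|_F^2\le\frac{|\xi|^2}{kd}\,\E\|X^+\|_F^2=\beta .
\]
This proves \eqref{eq:hermite}. By Lemma~\ref{lem:trunc}, $|\bar fv|$ is an $O(d^{-1/2})$-Lipschitz function of $Q_\old$, so Lemma~\ref{lem:standard} gives (U4).

It remains to pass from the net to all triples. With high probability all Gaussian entries are at most $n$ in magnitude. Then $Y,X,\xi$ and $\bar f$ are Lipschitz in $(w,z)$, with a constant that is a fixed power of $n$. So (U1) holds everywhere. Given (U1), $\Pi$ and $B_\perp$ are Lipschitz with such a constant too. The other estimates therefore extend when $C'$ is large.
\end{proof}

\subsection{Parts (a) and (b)}
Assume the event of Lemma~\ref{lem:uniform}, and return to the actual pair $(w,z)$. The bound on $F_t^\top F_t$ is (U3).

The columns of $Y$ and the vector $\xi$ are the images under $\bS$ of an orthonormal system. So (U2) gives $Y^\top\Pi Y=d'I+\Os(\sqrt d)$ and $Y^\top\Pi\xi=\Os(\sqrt d)$. By \eqref{eq:blocks} and (U1),
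\begin{equation}\label{eq:approx}
\vc B_\parallel=\frac{Y^\top\Pi\xi}{d'}+\Os(1/d),\qquad B_\perp=f+\Os(d^{-1/2}).
\end{equation}
Condition on $\cF_t$ and $\bS$, with $|\xi|\le2\sqrt d$. This fixes $P_{t+1}$, which has rank $\Os(1)$. In an orthonormal basis of its range, each coordinate of $P_{t+1}V_\perp(f-\bar f)$ is a centered $O(d^{-1/2})$-Lipschitz function of $Q_\new$. So $P_{t+1}V_\perp(f-\bar f)=\Os(d^{-1/2})$ with high probability. Together with \eqref{eq:yF}, \eqref{eq:approx} and (U4), this proves (b).

\subsection{The New Noise and Part (c)}
Let $K=\sum_i(\Pi\xi)_iS_i-d'Z\in\R^{k\times p}$. By (U2), $K=\Os(\sqrt d)$. Since $Zw=0$,
\begin{equation}\label{eq:K}
Y^\top\Pi\xi=\vc(K_\old w_\old+K_\new w_\new).
\end{equation}
We show that $K_\new$ is nearly Gaussian. This takes some care, because $\xi=\xi_\old+\bS_\new z_\new$ itself depends on $\bS_\new$.

Condition on $\cF_t$ and $Q_\new$, which fixes $\Pi$ and $\xi_\old$. Write $z_\new=|z_\new|\hat z$ with $|\hat z|=1$, put $\phi=\Pi\bS_\new\hat z$, and define $G'\in\R^{k\times k}$ by
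\[
\vc G'=g\hat z+(I-\hat z\hat z^\top)\bS_\new^\top\frac{\Pi\xi}{|\Pi\xi|},\qquad g=\Big\langle\phi,\frac{\Pi\xi_\old}{|\Pi\xi_\old|}\Big\rangle .
\]
If a vector being normalized is zero, use a fixed unit vector in the range of $\Pi$ instead. The variable $g$ is standard normal. Given also $\bS_\new\hat z$, which determines $g$ and $\xi$, the second term is standard Gaussian on $\hat z^\perp$. Hence $G'$ is standard Gaussian and independent of $\cF_t$. With high probability, $\|G'\|_F=\Os(1)$.

The vectors $\vc K_\new$ and $|\Pi\xi|\vc G'$ agree on $\hat z^\perp$. Along $\hat z$, their difference is
\[
\big(|\Pi\xi_\old|-|\Pi\xi|\big)g+|z_\new|\big(|\phi|^2-d'\big)=\Os(\sqrt d)\,|z_\new| ,
\]
where we used $\Pi\xi-\Pi\xi_\old=|z_\new|\phi$ and (U2). Also $|\Pi\xi|=\sqrt{d'}+\Os(1)$ by (U2). Therefore
\[
K_\new=\sqrt{d'}\,G'+\alpha Z_\new+\Os(1)\qquad\text{for a scalar }\alpha=\Os(\sqrt d).
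\]
The middle term involves only the old part of the iterate after multiplication by $w_\new$, because $Z_\new w_\new=-Z_\old w_\old$.

Take a polar decomposition $w_\new=\Omega(I-w_\old^\top w_\old)^{1/2}$, with $\Omega$ orthogonal and $\cF_t$-measurable. Then $|(w_\new-\Omega)v|\le|w_\old v|$. Define $G_t=G'\Omega$, which is standard Gaussian and independent of $\cF_t$. Substituting into \eqref{eq:K} and \eqref{eq:approx} gives
\[
\big|(B_\parallel-G_t/\sqrt{d'})v\big|\le\Os(d^{-1/2})|w_\old v|+\Os(1/d)|v| .
\]
Since $\sqrt{k/(\lambda d')}=n^{-1/2}(1+\Os(1/n))$, part (c) follows from \eqref{eq:yF}. The bound on $G_t$ in (a) holds because $\|G'\|_F=\Os(1)$. A union bound over $t$ completes the proof. \qed

\section{Rank-$k$ Case: Proofs}\label{app:rankk}
Put $R_t=(y_t^\top y_t+F_t^\top F_t)^{1/2}$. By \eqref{eq:update},
\begin{equation}\label{eq:R}
W_{t+1}R_t=W_{t+1}^*y_t+F_t,\qquad a_{t+1}R_t=y_t,\qquad R_t^2\succeq(1-\nu)I .
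\end{equation}
We omit the index $t$ where no confusion can arise.

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
By \eqref{eq:R} and the Woodbury identity, $(I-H_{t+1})^{-1}=I+y(F^\top F)^{-1}y^\top$. Since $\|y-\Theta a\|\le3\nu$, the ratio of $|v|^2+|y^\top v|^2$ to $|v|^2+|a^\top\Theta v|^2$ lies between $(1-3\nu)^2$ and $(1+3\nu)^2$. Together with part (a) of Lemma~\ref{lem:update}, this gives \eqref{eq:rec}. By Pythagoras' theorem, the squared error of the estimate is $r_t^2+s_t^2(\|y-\Theta a\|_F^2+\|F\|_F^2)$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Let $\delta_1=m^{-1/2}+32T\nu$.

{\bf The bound on $H_t$.} Suppose $I-H_t\succeq\pi D_{t-1}$ for some $\pi\in(0,1]$. At $t=0$ this holds with $\pi=1-m^{-1/2}$. Since $D_{t-1}\succeq D_t$ and $s_t\ge\tau_t$,
\[
I+\Theta_tH_t\Theta_t\preceq I+\tau_t^{-2}\Sigma^2(I-\pi D_t).
\]
With $\theta=\sigma_i/\tau_t$, the $i$-th entry of the diagonal matrix on the right is $1+\theta^2-\pi\le\theta^2/\pi$ if $\theta\ge1$. It is $1+\theta^2(1-\pi)\le1/\pi$ if $\theta<1$. So this matrix is at most $(\pi D_t)^{-1}$, and \eqref{eq:rec} gives $I-H_{t+1}\succeq(1-8\nu)\pi D_t$. By induction,
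\begin{equation}\label{eq:floor}
I-H_t\succeq(1-\delta_1)D_{t-1}\succeq(1-\delta_1)D_t .
\end{equation}

{\bf The bound on $s_t$.} Let $\mu_i(t)$ be the eigenvalues of $\mathcal E_t=\Sigma(I-H_t)\Sigma$. Then $\mu_i(t)\le\sigma_i^2$ and $\sum_i\mu_i(t)=r_t^2$. The matrix $N=(I+\Theta_tH_t\Theta_t)^{-1/2}$ is a contraction. The matrices $\Sigma N^2\Sigma$ and $N\Sigma^2N$ have the same eigenvalues, and
\[
N\Sigma^2N-s_t^2I=N(\mathcal E_t-s_t^2I)N\preceq N(\mathcal E_t-s_t^2I)_+N .
\]
So \eqref{eq:rec} implies
\begin{equation}\label{eq:mu}
\mu_i(t+1)\le(1+8\nu)\max\big(\mu_i(t),s_t^2\big).
\end{equation}
Let $\lambda<1$ and $\delta_2=6\delta_1/(1-\lambda)$. Fix a time $u$ with $s_u=\tau_u$, and put $\bar s^2=(1+\delta_2)s_u^2$. We show by induction that $s_t\le\bar s$ for all $t\ge u$. Suppose this holds at times $u,\dots,t-1$. By \eqref{eq:floor}, $\mu_i(u)\ge(1-\delta_1)\min(\sigma_i^2,s_u^2)$. Combining this with \eqref{eq:mu} and $\mu_i(t)\le\sigma_i^2$,
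\[
\mu_i(t)\le(1+\delta_1)\max\big(\mu_i(u),\min(\sigma_i^2,\bar s^2)\big)\le(1+\delta_1)\Big(\frac{\mu_i(u)}{1-\delta_1}+\delta_2s_u^2\Big).
\]
Summing over $i$ gives $s_t^2\le(1+3\delta_1+(1+\delta_1)\lambda\delta_2)s_u^2\le\bar s^2$, as claimed. For each $t$, taking $u\le t$ with $s_u=\tau_t$ shows that $s_t^2\le(1+\delta_2)\tau_t^2$.

{\bf The remaining bounds.} Outside $J_t$ the entries of $D_t$ equal $1$. On $J_t$, the matrix $\Lambda_t^{-2}$ is at most $1+\delta_2$ times the corresponding block of $D_t$. The two diagonal blocks of \eqref{eq:floor} now give the rest of \eqref{eq:inv}, with $\delta=\delta_1+\delta_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:memory}]
By \eqref{eq:inv}, $\Lambda^2\succeq(1-\delta)I$ and $|av|^2\le|\Theta av|^2+2\delta|v|^2$. It follows that
\[
|av|^2\le|yv|^2+\delta'|v|^2,\qquad\text{where }\delta'=2\delta+7\nu .
\]
Indeed, this is trivial if $|yv|\ge|v|$, and otherwise it follows from $\|y-\Theta a\|\le3\nu$.

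We prove by induction that $|P_tW_tv|^2\le(t+1)|a_tv|^2+\varepsilon_t|v|^2$ for all $v$, starting from $\varepsilon_0=0$. By \eqref{eq:R} and part (b) of Lemma~\ref{lem:update},
\begin{align*}
|P_{t+1}W_{t+1}Rv|^2=|yv|^2+|P_{t+1}Fv|^2&\le|yv|^2+|P_tW_tv|^2+3\nu|v|^2\\
&\le(t+2)|a_{t+1}Rv|^2+\frac{\varepsilon_t+(t+1)\delta'+3\nu}{1-\nu}\,|Rv|^2 .
\end{align*}
We take $\varepsilon_{t+1}$ to be the last fraction. Then $\varepsilon_t=\Os(m^{-1/2})$ for all $t\le2T$. Since $\|\bar x_t\|^2\le\delta$, we obtain $|P_tW_tv|\le\Os(1)(|x_tv|+m^{-1/4}|v|)$. Now apply part (c) of Lemma~\ref{lem:update}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
We use the Gaussian integral
\[
e^{-\ell(y)/2}=(2\pi)^{-j/2}\int_{\R^j}\exp\big(-|v|^2/2-|y^\top v|^2/2\big)\,dv .
\]
For fixed $v$, the vector $G^\top v$ has law $N(0,|v|^2I_k)$, so
\[
\E\exp\big(-|y^\top v+\vartheta G^\top v|^2/2\big)=(1+\vartheta^2|v|^2)^{-k/2}\exp\Big(-\frac{|y^\top v|^2}{2(1+\vartheta^2|v|^2)}\Big).
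\]
Substitute $z=v/\sqrt{1+\vartheta^2|v|^2}$ and write $u=|z|^2$. Then $dv=(1-\vartheta^2u)^{-j/2-1}dz$, and the expectation in the lemma equals
\[
\E_z\Big[\mathbf 1\{\vartheta^2u<1\}\,(1-\vartheta^2u)^{(k-j)/2-1}\exp\Big(-\frac{\vartheta^2u^2}{2(1-\vartheta^2u)}\Big)\Big],\qquad z\sim N\big(0,(I+yy^\top)^{-1}\big).
\]
Use $j\le k$ and $1/(1-x)\le e^{x/(1-x)}$. For $\vartheta\le1/5$, the integrand is at most
\[
\mathbf 1\{\vartheta^2u<1\}\exp\Big(\vartheta^2\,\frac{u-u^2/2}{1-\vartheta^2u}\Big)\le e^{\vartheta^2h(u)},\qquad\text{where }h(u)=0.55-\tfrac12(u-1)_+^2 .
\]
Since $h\le1$, this proves the bound that holds in all cases.

Suppose the $j$-th singular value of $y$ is at most $c_0$. The component of $z$ along the corresponding left singular vector shows that $u\ge g^2/(1+c_0^2)$ for a standard normal $g$. We have $\E(g^2-1)_+^2\ge2-\mathbb P(|g|<1)>1.31$, so $\E h(g^2)<-0.1$. Fix $c_0$ small enough that $\E h(g^2/(1+c_0^2))<-0.1$ as well. Since $h$ is nonincreasing, the expectation in the lemma is at most $\E\exp(\vartheta^2h(g^2/(1+c_0^2)))$. By dominated convergence, this is at most $1-\vartheta^2/20$ for all $\vartheta$ below an absolute constant $\vartheta_0$.
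\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
{\bf Separating the noise.} If $J_t=\emptyset$, then \eqref{eq:gain} is trivial. Otherwise let $y_J$ consist of the rows of $y$ in $J_t$. Since $J_t\subseteq J_{t+1}$, \eqref{eq:R} gives
\[
\Phi_{t+1}\ge\ell(y_JR^{-1}/\omega)=\log\det(R^2+y_J^\top y_J/\omega^2)-\log\det R^2 .
\]
The first term is at least $\ell(y_J/\omega)-\Os(m^{-1/2})$. Put $\tilde y=\Lambda x+\omega\vartheta_tG_{t,J}$, so that $|(y_J-\tilde y)v|\le|\Xi v|$. We have $|xv|\le2|\Lambda xv|\le2|\tilde yv|+\Os(\omega)|v|$. So Lemma~\ref{lem:memory} gives $|\Xi v|\le\Os(m^{-1/4})(|\tilde yv|+\omega|v|)$, and hence
\[
\omega^2I+y_J^\top y_J\succeq\big(1-\Os(m^{-1/4})\big)(\omega^2I+\tilde y^\top\tilde y).
\]
For the second term, the entries of $\Theta$ outside $J_t$ are at most $1$, and $\|\bar x\|^2\le\delta$. Thus $R^2\preceq(1+\Os(m^{-1/2}))(I+x^\top\Lambda^2x)$. Altogether,
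\[
\Phi_{t+1}-\Phi_t\ge\Gamma_t+\Delta-\Os(m^{-1/4}),\qquad\text{where }\Delta=\ell(\Lambda x/\omega)-\ell(\Lambda x)-\ell(x/\omega).
\]

{\bf The gain from the power method.} Let $j=|J_t|$. Let $\alpha_1,\dots,\alpha_j$ and $\beta_1,\dots,\beta_j$ be the squared singular values of $x$ and of $\Lambda x$. Put $\psi_l=\beta_l/(1+\beta_l)$ and $\tilde\alpha_l=\alpha_l/(1+\delta)$. By \eqref{eq:inv}, $I+\Lambda xx^\top\Lambda\preceq(1+\delta)\Lambda^2$, so
\[
x^\top\Lambda(I+\Lambda xx^\top\Lambda)^{-1}\Lambda x\succeq\frac{x^\top x}{1+\delta}.
\]
The top $j$ eigenvalues on the left are the $\psi_l$. Therefore $\psi_l\ge\tilde\alpha_l$ for every $l$. Using $(\omega^2+\beta_l)/(1+\beta_l)\ge(1-\omega^2)(\omega^2+\psi_l)$, we get
\[
\Delta+\Os(m^{-1/2})\ \ge\ \sum_l\log\frac{\omega^2+\psi_l}{\omega^2+\tilde\alpha_l}\ \ge\ \sum_l\frac{\psi_l-\tilde\alpha_l}{\omega^2+\psi_l}\ \ge\ 0 .
\]
In type II every $\psi_l$ is at least $c_0^2\omega^2/2$, so $\psi_l/(\omega^2+\psi_l)\ge c_0^2/3$. The last sum is then at least
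\[
\frac{c_0^2}3\sum_l\Big(1-\frac{\tilde\alpha_l}{\psi_l}\Big)\ge\frac{c_0^2}3\Big(1-\prod_l\frac{\tilde\alpha_l}{\psi_l}\Big)=\frac{c_0^2}3\Big(1-\det\frac{xx^\top+\Lambda^{-2}}{1+\delta}\Big)\ge\frac{c_0^2\zeta}3 .
\]
In the last step, all eigenvalues of the matrix lie in $[0,1]$ by \eqref{eq:inv}, and one of them is at most $1-\zeta$. This proves \eqref{eq:gain}.

{\bf Type III.} Let $H^\circ$ be $H_t$ with the rows and columns outside $J_t$ set to zero. Then $\|H_t-H^\circ\|\le3\sqrt\delta$. We have $I+\Theta H^\circ\Theta\succeq(1-\zeta)\Theta^2$. On $J_t$ this is the definition of type III, and outside $J_t$ it holds because the entries of $\Theta$ are at most $1$. Hence $I+\Theta H_t\Theta\succeq(1-\zeta-3\sqrt\delta)\Theta^2$. By \eqref{eq:rec} and \eqref{eq:inv},
\[
r_{t+1}^2\le(1+8\nu)s_t^2\tr\big(\Theta(I+\Theta H_t\Theta)^{-1}\Theta\big)\le\frac{(1+8\nu)(1+\delta)}{1-\zeta-3\sqrt\delta}\,k\tau_t^2\le\frac{k\tau_t^2}{1-2\zeta}.
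\]
Finally, $k\tau_{t+1}^2\le\lambda(r_{t+1}^2+\gamma^2)\le\lambda_1k\tau_t^2+\lambda\gamma^2$.
\end{proof}

\end{document}
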